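# A Short Proof of Bi-level Selection Consistency via a Single Basic Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering a network together with the connections between its groups is a central goal of structured graph learning. Fan, Yang, Ma and Wu proposed the two-stage neural estimator NNBLNet for this task. Their main theorem gives bi-level selection consistency and a convergence rate. We give a short proof whose only probabilistic tool is Hoeffding's inequality. The key is to bound the sampling error by a multiple of the distance to the set of risk minimizers. Noise and penalty then have the same form, and one inequality, divided by that distance, controls both stages. The proof keeps the growing dimension, growing architecture and confidence level of the original, and yields a faster rate. The printed theorem leaves some conditions implicit and fails for some tuning exponents. We state these conditions and determine exactly the exponents for which it holds.

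## 1 Introduction

Variables in a network often come in known groups, as genes do in pathways. One then wants to know both which variables interact and which groups interact. Fan et al. [6] address both questions by node-wise neural regression with two selection layers and adaptive penalties. Their Theorem 3.7 states that this procedure recovers both levels.

Their proof follows Dinh and Ho [5]. It first bounds the sampling error by one additive constant over the whole parameter space. It then makes three separate optimality comparisons: for the distance of the initial estimator, for its irrelevant coefficients, and for the distance of the final estimator. Young's inequality balances the additive error against the penalty. In [6], the sampling bound itself requires symmetrization, random permutations and pseudo-dimension bounds for ReLU networks.

We show that most of this can be avoided. Our contributions are:

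- **Noise proportional to distance:** The excess loss is at most a multiple of the distance to the risk minimizers. Hoeffding's inequality on a grid transfers this property to the sampling error.
- **One inequality for both stages:** A single comparison, valid for arbitrary weights, replaces the three comparisons and the balancing step.
- **Exact range:** The original argument gives the stated rate for tuning exponents below $1/4$. Ours covers a larger range, which we show cannot be enlarged under our assumptions.

The whole proof is in Appendices A.2.1 and A.2.2.

### 1.1 Notation

The observations $\boldsymbol x_1,\dots,\boldsymbol x_n$ are independent copies of $\boldsymbol x\in[0,1]^p$. Variable $j$ belongs to group $C_j\in\{1,\dots,L\}$, and $\boldsymbol x_{-j}$ omits coordinate $j$. The norm $\|\cdot\|$ is Euclidean. We write $u_n\asymp v_n$ if $u_n/v_n$ stays between two positive constants. The model may vary with $n$, but constants do not.

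## 2 Bi-level Network Estimation

The network for node $j$ is

$$
f_{\alpha_j}(\boldsymbol x_{-j})=g_j\Big(\sum_{k\ne j}\theta_{C_jC_k}\,\Gamma_{jk}\,x_k\Big).
$$

Here $g_j$ is a ReLU network of depth $D$, and $\Gamma_{jk}$ is the column of the low-level selection layer for input $k$. The scalar $\theta_{ll'}$ is a *gate* between groups, with $\theta_{ll}=1$. Since [6] penalizes only $l<l'$, we take $\theta$ symmetric. The proof is unchanged if both orientations are free and penalized.

The vector $\alpha_j$ holds the at most $S$ parameters of this network. The vector $\alpha\in\mathcal W\subset\mathbb R^m$, with $m\le pS$, holds all parameters. Define

$$
\ell_\alpha(\boldsymbol x)=\sum_{j=1}^p\big(x_j-f_{\alpha_j}(\boldsymbol x_{-j})\big)^2,\qquad
R(\alpha)=\mathbb E\,\ell_\alpha(\boldsymbol x),\qquad
R_n(\alpha)=\frac1n\sum_{i=1}^n\ell_\alpha(\boldsymbol x_i).
$$

A *block* $\alpha_b$ is an off-diagonal gate or a column $\Gamma_{jk}$. There are at most $2p^2$ blocks, and they occupy disjoint coordinates. *Deleting* a block means setting it to zero. Both stages of NNBLNet solve a problem of the form

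$$
\min_{\alpha\in\mathcal W}\ R_n(\alpha)+\sum_b w_b\|\alpha_b\|.\tag{1}
$$

The initial estimator $\hat\alpha$ uses $w_b=\lambda_1$ for gates and $w_b=\lambda_2$ for columns. The adaptive estimator $\tilde\alpha$ uses $w_b=\zeta_1\|\hat\alpha_b\|^{-\gamma}$ for gates and $w_b=\zeta_2\|\hat\alpha_b\|^{-\gamma}$ for columns. As usual, an infinite weight forces its block to be zero, and $\infty\cdot0=0$.

## 3 Statistical Properties

### 3.1 Bi-level Selection Consistency

Let $\alpha^*\in\mathcal W$ be the target parameter, and put

$$
f_j^*=f_{\alpha_j^*},\qquad
\mathcal H^*=\{\beta\in\mathcal W:R(\beta)=R(\alpha^*)\},\qquad
d(\alpha)=\inf_{\beta\in\mathcal H^*}\|\alpha-\beta\|.
$$

A pair $(j,k)$ is an *edge* if $\theta^*_{C_jC_k}\Gamma^*_{jk}\neq0$. A block is *active* if it is the column or the gate of some edge, and *null* otherwise.

**Definition 3.1** (Bi-level selection consistency). *The estimator $\tilde\alpha$ recovers both levels if, for all $l,l'$ and all $j\ne k$,*

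$$
\tilde\theta_{ll'}\ne0\iff\theta^*_{ll'}\ne0,\qquad
\tilde\theta_{C_jC_k}\tilde\Gamma_{jk}\ne0\iff(j,k)\text{ is an edge}.
$$

*It is bi-level selection consistent if this holds with probability tending to one.*

These are the four requirements of [6, Definition 3.3]. Our first assumption collects Assumptions 3.4 and 3.5 of [6] and the growth conditions used there. Lipschitz continuity refers to the parameters, as in [6, (32)].

**Assumption 3.2.** *We have $p=o(\log n)$ and $SD\log S=O(n^{1/4})$. There are constants $B,c_2>0$ and $\nu>2$ such that, for all $\alpha,\beta\in\mathcal W$, each $f_{\alpha_j}$ maps $[0,1]^{p-1}$ into $[0,1]$, and*

$$
\|f_{\alpha_j}-f_{\beta_j}\|_\infty\le B\|\alpha_j-\beta_j\|,\qquad
R(\alpha)-R(\alpha^*)\ge c_2\,d(\alpha)^\nu .
$$

The second assumption records conditions that [6] relies on without listing them in its theorem.

**Assumption 3.3.**

1. *(Parameter space.) The set $\mathcal W$ is closed, lies in $[-n,n]^m$, and is stable under deleting a block.*
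2. *(Edges are real.) Every nonzero off-diagonal gate of $\alpha^*$ is active. There is a constant $\omega>0$ such that, for every edge $(j,k)$, changing $x_k$ alone can change $f_j^*$ by at least $\omega$.*
3. *(Identifiability.) Either the model is* exact*, meaning that $f_j^*=\mathbb E[x_j\mid\boldsymbol x_{-j}]$ and $\boldsymbol x_{-j}$ has support $[0,1]^{p-1}$ for every $j$, or, more generally, $f_{\beta_j}=f_j^*$ for all $\beta\in\mathcal H^*$ and all $j$.*

Regarding part 1, [6] motivates its Assumption 3.4 by bounded weights, and deletes blocks in its Lemma A.1 and in (41).

Part 2 corresponds to the lower bound $c_0$ on active blocks over $\mathcal H^*$, which [6] treats as a constant and applies to every nonzero gate. Our condition asks no more. Given such a $c_0$, deleting an edge's column from $\alpha^*$ raises the risk by at least $c_2c_0^\nu$, so one can take $\omega=c_2c_0^\nu/2$.

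Regarding part 3, [6, (14)–(17)] identifies $f_j^*$ with the conditional mean and passes from almost sure equality to equality everywhere. Exactness justifies these steps. The second alternative also allows $f_j^*$ to be only an approximation of the conditional mean.

Conditions like parts 2 and 3 cannot be avoided. A gate that serves no edge can be deleted without changing any network. If $x_2=x_3$ almost surely, the data cannot reveal which of the two feeds node 1.

The failure probability in [6] is

$$
\delta_1=4n\,(n^{1/4}+1)^{\log n}\,(32en^{1/4})^{n^{1/4}\log n}\,e^{-\sqrt n\log n/32}.
$$

**Theorem 3.4** (Consistency of the adaptive estimator). *Let Assumptions 3.2 and 3.3 hold. Let $\gamma,\epsilon>0$ and*

$$
a=\frac{\gamma}{8(\nu-1)}-\epsilon>0,\qquad
\lambda_1,\lambda_2\asymp n^{-1/8},\qquad
\zeta_1,\zeta_2\asymp n^{-a}.
$$

*There is a constant $C$ such that, for all large $n$, with probability at least $1-\delta_1$, the estimator $\tilde\alpha$ recovers both levels and*

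$$
d(\tilde\alpha)\le C\big(pn^{-a}+n^{-1/4}\log^2n\big)^{1/(\nu-1)}.\tag{2}
$$

*In particular, $\tilde\alpha$ is bi-level selection consistent. If $a<\frac{\nu}{4(\nu-1)}$, then on the same event*

$$
d(\tilde\alpha)\le c_5\,n^{-a/\nu}\tag{3}
$$

*with $c_5=1$. These statements hold for every choice of global minimizers in the two stages.*

Inequality (3) is the rate in [6, Theorem 3.7]. Enlarging $c_5$ extends it to the finitely many remaining $n$. The argument in [6] reaches (3) only for $a<1/4$, because its inequality (40) contains the term $n^{-1/4}\log n$. Our threshold always exceeds $1/4$, and below it (2) improves on (3) by a power of $n$.

### 3.2 Range of the Tuning Parameters

Theorem 3.7 of [6] is printed with $O(\cdot)$ in place of $\asymp$ and with no restriction on $a$. Its proof does use lower bounds on the tuning parameters, in (38) and after (41). The next result shows that the unrestricted statement is false and locates the boundary. It is not used to prove Theorem 3.4.

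**Proposition 3.5** (Sharpness). *Among models satisfying Assumptions 3.2 and 3.3:*

1. *Selection consistency can fail if $\zeta_1=\zeta_2=0$, or if $a\le0$.*
2. *For every $\nu>2$ and $a\ge\frac{\nu}{4(\nu-1)}$, there is a model in which no constant $c_5$ makes (3) hold with probability $1-\delta_1$ for large $n$.*
3. *For exact models, the range of (3) extends to $0<a<1/2$. For every $\nu>2$ it extends no further.*

## 4 Discussion

The proof has the shape of the classical Lasso argument. The penalty level dominates the noise, so the null blocks are bounded in terms of the estimation error, and the growth condition bounds that error. The table lists what has been removed.

| Step | Fan et al. [6] | Dinh and Ho [5] | This paper |
|---|---|---|---|
| Sampling error | Additive; symmetrization, permutations, pseudo-dimension | Additive; fixed network | Proportional to distance; Hoeffding on a grid |
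| Rates in the two stages | Three comparisons, Young's inequality | Three comparisons, Young's inequality | One comparison, one division |
| Size of active blocks | Contradiction argument | Compactness | Explicit Lipschitz bound |
| Lipschitz bound for $R_n$ | Second random event | Second random event (Gaussian noise) | Deterministic |

### 4.1 Limitation

As in [6], the result concerns global minimizers and bounded data. The constants $B$, $c_2$ and $\nu$ are assumed uniform in $n$, which is a substantial requirement for growing networks. We do not verify it for particular architectures.

# A Appendix

## A.1 Related Works

Adaptive weights are due to Zou [11]. The closest earlier proof, and the simplest we know, is that of Dinh and Ho [5], which treats one regression with a fixed analytic network. We keep three of its ideas: measuring the distance to $\mathcal H^*$, deleting the null blocks of the nearest minimizer, and showing that a weight above the Lipschitz constant forces an exact zero. Ho and Dinh [7] use the scheme of [5] to select hidden nodes. Li et al. [8] use a similar growth condition for a thresholded group Lasso with growing networks. These works bound the sampling error additively.

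Comparing a loss with the loss at the nearest minimizer is an established device in stochastic programming [10, Chapter 5] and in the study of fast rates under error bound conditions [9]. Dividing a growth inequality by the distance is standard in perturbation analysis [2]. Letting the penalty dominate the noise is the basis of the Lasso analysis in [1]. Our contribution is to combine these devices into one weighted inequality that covers both stages and both levels, and to determine the range of the theorem.

## A.2 Proof of Statistical Properties

### A.2.1 Supporting Lemmas

Throughout, $n$ exceeds a deterministic threshold. Write

$$
\mathcal E(\alpha)=R(\alpha)-R(\alpha^*),\qquad \mathcal E_n(\alpha)=R_n(\alpha)-R_n(\alpha^*),
$$

$$
K=2pB=o(\log n),\qquad \tau=n^{-1/4}\log^2n,\qquad r(\alpha)=\max\{d(\alpha),1/n\}.
$$

Since the data and the network outputs lie in $[0,1]$,

$$
|\ell_\alpha-\ell_\beta|\le2\sum_j|f_{\alpha_j}-f_{\beta_j}|\le K\|\alpha-\beta\|.\tag{4}
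$$

Hence $R$ and $R_n$ are $K$-Lipschitz, $\mathcal H^*$ is compact, and every $\alpha$ has a nearest point in $\mathcal H^*$.

In an exact model, orthogonality of the conditional mean gives $\mathcal E(\beta)=\sum_j\mathbb E(f_{\beta_j}-f_j^*)^2$. For $\beta\in\mathcal H^*$, the functions $f_{\beta_j}$ and $f_j^*$ therefore agree almost surely. By continuity and full support, they agree on the whole cube. So in both cases of Assumption 3.3(3),

$$
f_{\beta_j}=f_j^*\quad\text{for all }\beta\in\mathcal H^*\text{ and all }j.\tag{5}
$$

**Lemma A.1.** *With probability at least $1-\delta_1/2$, we have $\mathcal E(\alpha)-\mathcal E_n(\alpha)\le\tau\,r(\alpha)$ for all $\alpha\in\mathcal W$.*

*Proof.* Hoeffding's inequality [3, Chapter 2] states that the mean $\bar Z$ of $n$ independent copies of a variable with $|Z|\le M$ satisfies $\mathbb P(\mathbb EZ-\bar Z>y)\le e^{-ny^2/(2M^2)}$ for $y>0$.

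Fix $\alpha$ and let $Z=\ell_\alpha-\ell_{\alpha^*}$. Applying (4) and (5) at the nearest point of $\mathcal H^*$ gives $|Z|\le Kd(\alpha)$. Thus

$$
\mathbb P\Big(\mathcal E(\alpha)-\mathcal E_n(\alpha)>\tfrac\tau2\,d(\alpha)\Big)\le e^{-n\tau^2/(8K^2)}\le n^{-\sqrt n},
$$

where the event is empty if $d(\alpha)=0$.

Cut $[-n,n]^m$ into $n^{4m}$ equal cubes, and choose a point of $\mathcal W$ in each cube that meets $\mathcal W$. Since $m=O(n^{1/4}\log n)$, each cube has diameter $2\sqrt m\,n^{-3}\le n^{-2}$. The probability that the event above occurs at some chosen point is at most $n^{4m-\sqrt n}\le n^{-\sqrt n/32}\le\delta_1/2$. If it occurs at none, moving from any $\alpha$ to the chosen point of its cube gives

$$
\mathcal E(\alpha)-\mathcal E_n(\alpha)\le\tfrac\tau2\,d(\alpha)+\big(\tfrac\tau2+2K\big)n^{-2}\le\tau\,r(\alpha).\qquad\square
$$

**Lemma A.2.** *On the event of Lemma A.1, let $\alpha$ solve (1) for any weights $w_b\in(0,\infty]$, possibly data-dependent, such that $U=\big(\sum_{b\text{ active}}w_b^2\big)^{1/2}$ is finite. Then:*

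1. *$r(\alpha)\le\big((U+\tau)/c_2\big)^{1/(\nu-1)}$ and $\sum_{b\text{ null}}w_b\|\alpha_b\|\le(U+\tau)\,r(\alpha)$;*
2. *$\|\alpha_b\|\ge\omega/(2B)-d(\alpha)$ for every active $b$;*
3. *$\alpha_b=0$ whenever $w_b>K$.*

*Proof.* Let $\beta\in\mathcal H^*$ be nearest to $\alpha$.

1: Let $\beta^\circ\in\mathcal W$ be $\beta$ with its null blocks deleted. In network $j$, this deletion amounts to setting $x_k=0$ for every non-edge $(j,k)$. By (5) that network is $f_j^*$, which ignores these inputs. Hence $R_n(\beta^\circ)=R_n(\alpha^*)$. Comparing $\alpha$ with $\beta^\circ$ in (1), and using Cauchy–Schwarz,

$$
\mathcal E_n(\alpha)+\sum_{b\text{ null}}w_b\|\alpha_b\|\le\sum_{b\text{ active}}w_b\big(\|\beta_b\|-\|\alpha_b\|\big)\le U\,d(\alpha).\tag{6}
$$

Lemma A.1 and the growth condition turn this into the basic inequality

$$
\boxed{\;c_2\,d(\alpha)^\nu+\sum_{b\text{ null}}w_b\|\alpha_b\|\le(U+\tau)\,r(\alpha).\;}
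$$

The bound on the null blocks is immediate. If $r(\alpha)=d(\alpha)$, dividing by $d(\alpha)$ gives the bound on $r(\alpha)$. Otherwise $r(\alpha)=1/n$, and the bound holds because $c_2n^{1-\nu}\le\tau$.

2: Let $b$ belong to the edge $(j,k)$. Deleting $b$ from $\beta$ makes network $j$ constant in $x_k$, and leaves it uniformly within $B\|\beta_b\|$ of $f_j^*$. Thus $\omega\le2B\|\beta_b\|\le2B\big(\|\alpha_b\|+d(\alpha)\big)$.

3: For infinite $w_b$ this is our convention. For finite $w_b>K$, deleting a nonzero $\alpha_b$ would lower the objective by at least $(w_b-K)\|\alpha_b\|>0$. $\square$

### A.2.2 Proof of Theorem 3.4

Work on the event of Lemma A.1, and apply Lemma A.2 to each stage.

*Initial stage.* Here $U+\tau=O(pn^{-1/8})$, and every weight is of order $n^{-1/8}$. Part 1 gives

$$
r(\hat\alpha)=O\big((pn^{-1/8})^{1/(\nu-1)}\big),\qquad
\sum_{b\text{ null}}\|\hat\alpha_b\|=O\big(p\,r(\hat\alpha)\big)=O\big(p^2n^{-\frac1{8(\nu-1)}}\big).
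$$

This also recovers [6, Theorem 3.6]. By part 2, every active block satisfies $\|\hat\alpha_b\|\ge\omega/(4B)$.

*Adaptive stage.* For some constant $c>0$, every null block now has weight at least

$$
c\,n^{-a}\,p^{-2\gamma}\,n^{\frac{\gamma}{8(\nu-1)}}=c\,n^\epsilon p^{-2\gamma}>K,
$$

while every active block has weight $O(n^{-a})$. Thus $U=O(pn^{-a})$, and part 1 gives (2). The right side of (2) tends to zero, so part 2 shows that all active blocks of $\tilde\alpha$ are nonzero. Part 3 shows that all its null blocks vanish.

An off-diagonal gate is active exactly when it is nonzero in $\alpha^*$, so the high level is recovered. For an edge, the estimated gate and column are both nonzero. For a non-edge, the column is null and so vanishes. Hence the low level is recovered too. Since $\delta_1\to0$, selection consistency follows.

Finally, $0<a<\frac\nu{4(\nu-1)}$ implies $\frac{\min\{a,1/4\}}{\nu-1}>\frac a\nu$. The right side of (2) is then $o(n^{-a/\nu})$, which proves (3). $\square$

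### A.2.3 Proof of Proposition 3.5

*Failure of selection.* Let $p=2$ and $L=1$, and let $\boldsymbol x$ be uniform on $[0,1]^2$. Take $f_{\alpha_j}=\mathrm{ReLU}(\frac12+\Gamma_{jk}x_k)$ with scalar $|\Gamma_{jk}|\le\frac12$ and $\Gamma^*=0$. This model is exact, has no edges and satisfies $\mathcal E=d^2/3$, so the assumptions hold. If $\zeta_1=\zeta_2=0$, the second stage is unpenalized. Then $\tilde\Gamma_{jk}$ is the truncation of $\sum_ix_{ik}(x_{ij}-\frac12)/\sum_ix_{ik}^2$ to $[-\frac12,\frac12]$, which is almost surely nonzero.

Next take any fixed model with an edge, and let $M$ bound all block norms on $\mathcal W$. If $a\le0$, we may have $\zeta_1,\zeta_2>KM^\gamma$. All adaptive weights then exceed $K$, and the argument for Lemma A.2(3) deletes every block.

*Extension for exact models.* For $|Z|\le p$ and $y>0$, Bernstein's inequality [3, Chapter 2] gives

$$
\mathbb P(\mathbb EZ-\bar Z>y)\le\exp\Big(-\frac{ny^2}{2\mathbb EZ^2+2py}\Big).
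$$

For $Z=\ell_\alpha-\ell_{\alpha^*}$, exactness, (4) and Cauchy–Schwarz give $\mathbb EZ^2\le4p\,\mathcal E(\alpha)$. Put $\eta=n^{-1/2}\log^2n$ and $y=\mathcal E(\alpha)/2+\eta$. The probability above is then at most $e^{-n\eta/(18p)}\le n^{-\sqrt n}$.

The grid in Lemma A.1 now gives $\mathcal E/2\le\mathcal E_n+2\eta$ on all of $\mathcal W$, with probability at least $1-\delta_1/2$. On the intersection with the event of Lemma A.1, inequality (6) yields $c_2d(\tilde\alpha)^\nu\le2Ud(\tilde\alpha)+4\eta$. Hence

$$
d(\tilde\alpha)=O\big((pn^{-a})^{1/(\nu-1)}+\eta^{1/\nu}\big),
$$

which is $o(n^{-a/\nu})$ for $0<a<1/2$.

*Failure of the rate.* Again let $p=2$ and $L=1$, with $\boldsymbol x$ uniform on $[0,1]^2$. Let $\mathcal W=\{\alpha(t):0\le t\le\frac14\}$ and $\alpha^*=\alpha(0)$. In $\alpha(t)$, one hidden bias equals $t$, the two output biases equal $\frac12+v_1(t)$ and $\frac12+v_2(t)$, and all other parameters are zero. We use two choices:

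$$
\text{(A)}\quad v(t)=(t^{\nu/2},\,0),\ \ \mu=\tfrac\nu2;\qquad\qquad
\text{(B)}\quad v(t)=\Big(t,\ \sqrt{\tfrac1{16}-t^2+t^\nu}\Big),\ \ \mu=1.
$$

In both cases $v_1=t^\mu$, and $v_2$ is nonincreasing because $\nu4^{2-\nu}\le2$. Also

$$
\mathcal E(\alpha(t))=\|v(t)\|^2-\|v(0)\|^2=t^\nu,\qquad \mathcal H^*=\{\alpha^*\},\qquad t\le d(\alpha(t))\le2t.
$$

The assumptions therefore hold with $B=1$ and $c_2=2^{-\nu}$, and model (A) is exact. All penalties vanish on $\mathcal W$.

Let $\xi=\frac1n\sum_i\boldsymbol x_i-(\frac12,\frac12)$, so that $\mathcal E_n(\alpha(t))=t^\nu-2\langle\xi,v(t)-v(0)\rangle$. Fix $M>0$. On the event $G=\{\xi_1\ge Mn^{-1/4},\ \xi_2\le0\}$,

$$
\frac{d}{dt}\mathcal E_n(\alpha(t))\le t^{\mu-1}\big(\nu t^{\nu-\mu}-2\mu Mn^{-1/4}\big).
$$

For large $n$, it follows that on $G$

$$
d(\tilde\alpha)\ge(2\mu M/\nu)^{1/(\nu-\mu)}\,n^{-a_0/\nu},\qquad a_0=\frac{\nu}{4(\nu-\mu)}.
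$$

Given $c_5$, choose $M$ so that the leading constant exceeds $c_5$. Then (3) fails on $G$ for every $a\ge a_0$.

It remains to show that $\mathbb P(G)>\delta_1$. The moderate deviation theorem [4, Theorem 3.7.1] applies to the mean $\bar Z$ of bounded, centered i.i.d. variables with variance $\sigma^2>0$. It gives $\log\mathbb P(\bar Z\ge y_n)\sim-ny_n^2/(2\sigma^2)$ whenever $y_n\downarrow0$ and $ny_n^2\to\infty$. Here $\sigma^2=1/12$, and $\xi_2$ is symmetric and independent of $\xi_1$. Thus

$$
\log\mathbb P(G)\sim-6M^2\sqrt n,\qquad\text{whereas}\qquad\log\delta_1\sim-\tfrac1{32}\sqrt n\log n.
$$

So $\mathbb P(G)>\delta_1$ for all large $n$. Since $a_0=1/2$ in model (A) and $a_0=\frac{\nu}{4(\nu-1)}$ in model (B), parts 2 and 3 follow. $\square$
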